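# The Exact Number of Effective Parameters of the RX-RZ-CX Ansatz

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency of a variational ansatz depends on how many of its parameters are independent. Wu et al. state that the $n$-qubit, $2L$-layer RX-RZ-CX ansatz with alternating entanglement has $(4n-3)L$ effective parameters. We prove that, for all sufficiently large $n$ and every $L$, the exact number is
$$\min\{(4n-4-\mu)L+\mu+4-(n\bmod 2),\ 4^n-1\},$$
where $\mu$ counts the qubits that serve both as control and as target. There is no error term, even at saturation. On a generic pure input state the same formula holds with $2^{n+1}-2$ in place of $4^n-1$. We also prove that, for all large $n$, the brick wall circuit with $4^n-1$ angles and $\lceil(4^n-3n-1)/4\rceil$ CZ gates has a nonsingular Jacobian almost everywhere.

## 1 Introduction

A variational quantum algorithm (VQA) optimizes over the circuits of a parameterized family, called an ansatz. A hardware-efficient ansatz (HEA) [2] alternates single-qubit rotations with fixed two-qubit gates. The two-qubit gates are expensive, so one wants each of them to support as many independent parameters as possible.

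Wu et al. [1] compare HEAs by counting the parameters that cannot be combined with others. Their main theorem assigns $(4n-3)L$ such parameters to the RX-RZ-CX ansatz with alternating entanglement. However, exhibiting combinations only bounds the number of independent parameters from above. Further relations must eventually appear, because unitaries up to phase have only $4^n-1$ degrees of freedom. These relations may involve exponentially many gates, and the problem is to locate the first one.

We solve this problem for all large $n$. **First**, the local relations depend on the directions of the CX gates, and they already bring the count below $(4n-3)L$ once $L\ge5$. **Second**, there is no other relation until the whole space has been filled. **Third**, the same holds for the action of the ansatz on generic input states.

The contributions are:

1. An exact count at every depth and for every choice of CX directions, and hence the exact saturation depth (Theorem 3.1).
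2. An ansatz that attains the optimal rate of four effective parameters per CX gate all the way to saturation (Section 3.4).
3. A proof, for all large $n$, of the full-rank property of optimal brick wall circuits, left open in [8] (Corollary 3.1).

### 1.1 Related Work

The Jacobian rank is a standard measure of expressive power [3, 4], and its saturation defines overparametrization [5]. A linear law with a ceiling has been checked for small brickwork circuits [6].

Shende, Markov and Bullock [7] showed that $R$ CX gates support at most $3n+4R$ parameters. Wierichs, Kottmann and Killoran [8], the closest earlier work, conjecture that a brick wall meeting this bound is universal. They verify full Jacobian rank numerically for $n\le5$ and leave it open for larger $n$. More numerical evidence appears in [9]. For $n=3$, Dong and Fan proved universality with 14 CX gates; see [10]. The decompositions of [11] have the optimal number of angles for all $n$, but use about twice the lower bound in CX gates.

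Haferkamp et al. [12] and Li [13] proved linear lower bounds on the dimension of circuit families. For brickwork, the bound of [12] gains one dimension per $\Theta(n^2)$ gates. Brylinski and Brylinski [14] obtain strict growth for suitably chosen gate positions.

Several ideas in our proof have precedents. Evaluating the Jacobian at Clifford circuits comes from [12]. The finite order of a CX layer is noted in [1] and used to simulate gates in [15]. Monotone rank increments [16] and collisions [17] are tools from the theory of secant varieties. Reserving flexible pieces to finish an almost complete construction is the absorbing method [18]. The two main external inputs are the spectral gap of random circuits [19] and Rado's theorem [20].

## 2 Preliminary

### 2.1 Quantum Computation Basics

Qubits are numbered $0,\dots,n-1$, and global phases are ignored. Let $\mathfrak g$ be the real space of traceless Hermitian operators, of dimension $d=4^n-1$. The nonidentity Pauli strings form an orthonormal basis for $\langle A,B\rangle=2^{-n}\operatorname{tr}(AB)$. For a subspace $\mathfrak h\subseteq\mathfrak g$ and $V\in SU(2^n)$, put $\mathfrak h_V=V\mathfrak hV^\dagger$.

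A *probe* is a Pauli string $P$ placed at a point of a circuit. Its *vector* is $W^\dagger PW$, where $W$ is the product of the earlier gates. The rank of a set of probes means the rank of their vectors. If a circuit $U$ contains $e^{-i\theta P/2}$, then $2iU^\dagger\partial_\theta U$ is the vector of $P$ at that gate. We call it the vector of the rotation.

All our parameter spaces are connected, and minors are real analytic functions on them. The maximum of a rank is therefore attained almost everywhere, or *generically*. In particular, finitely many such maxima are attained simultaneously.

### 2.2 VQA Basics and Ansatz Architecture

Layer $t=1,\dots,2L$ of the ansatz $U(\theta)$ applies RX and then RZ to every qubit. It then applies CX to the pairs $(i,i+1)$ with $i\equiv t-1\pmod2$. Each pair has a fixed CX direction. A qubit is *mixed* if it is the control for one neighbor and the target for the other. Let $\mu$ be the number of mixed qubits. Conjugation by Hadamard gates exchanges RX with RZ and preserves $\mu$, so the results also cover the opposite order of rotations.

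The *number of effective parameters* is the generic rank of the vectors of all rotations. It equals the dimension of the set of reachable unitaries, so it accounts for every possible way of combining parameters.

We also consider inputs. Let $\rho$ be a tuple of density matrices, not all maximally mixed, and let $\mathfrak h$ be its commutant in $\mathfrak g$. The unitary orbit of $\rho$ has dimension $D=\operatorname{codim}\mathfrak h\ge2^{n+1}-2$. The number of effective parameters *on the input* $V\rho V^\dagger$ is the generic Jacobian rank of
$$\theta\mapsto U(\theta)V\rho V^\dagger U(\theta)^\dagger .$$
This is the generic rank of the rotation vectors modulo $\mathfrak h_V$. For one pure state it is the rank of the quantum Fisher information matrix, and $D=2^{n+1}-2$.

## 3 HEA Expressive Power Analysis

### 3.1 Direction of the CX Gates

RZ commutes with a control and RX commutes with a target. On a mixed qubit, this lets four consecutive rotations merge into one three-parameter gate. Counting these merges and those on the end qubits gives
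$$w=(4n-4-\mu)L+\mu+4-(n\bmod2).$$

**Proposition 3.1** (Local combinations). *For all $n\ge2$ and $L\ge1$, the rotation vectors have rank at most $w$.*

*Proof.* See Appendix A.1. ∎

### 3.2 Effective Parameters of the Ladder Circuit

For the lower bound we use an auxiliary *ladder circuit*. Its step $k=1,2,\dots$ applies $\mathrm{RZ}(\pi\alpha_{k,i}/2)$ and then $\mathrm{RX}(\pi\beta_{k,i}/2)$ to each qubit $i$. It then applies the ladder $C$, consisting of $\mathrm{CX}_{0,1},\mathrm{CX}_{1,2},\dots,\mathrm{CX}_{n-2,n-1}$ in this order. The first index is the control.

Each step carries the probes $Z_i$ at its RZ gates and $X_i$ at its RX gates. Each interior qubit $i$ also has two optional probes: $Y_i$ between its RZ and RX, and $Y_i$ between its two CX gates. Fix any selection of optional probes, the same in every step. Let $p\le4n-4$ be the number of probes per step.

**Proposition 3.2** (No early relation). *The following holds for all $n$ above an absolute constant. Let $\mathfrak h\subseteq\mathfrak g$ have codimension $D\ge2^n$, and let $pK\le D+\sqrt D$. Then any set of at most $D$ probes from the first $K$ steps is independent modulo $\mathfrak h_V$ for generic $(\alpha,\beta,V)$.*

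*Proof.* See Appendix A.2. ∎

The difficult case is that of exactly $D$ probes. We force one pair of probes to coincide in every long block of steps. The probes that remain distinct then fall well short of filling the space, and a periodicity argument shows that they are independent. Each coincidence can be released in many directions, and Rado's theorem selects directions that complete a basis.

### 3.3 From Linear to Alternating Entanglement

**Proposition 3.3** (Transfer). *There are a selection with $p=4n-4-\mu$, a set of $w$ marked rotations of the ansatz, and $w$ distinct probes in the first $L+n+2$ steps with the following property. For every $(\alpha,\beta)$ there is a $\theta$ at which the marked rotations have the vectors of these probes, up to signs and one common unitary conjugation.*

*Proof.* See Appendix A.3. ∎

### 3.4 An Efficient Ansatz Architecture

**Theorem 3.1** (Exact efficiency of the RX-RZ-CX ansatz). *There is an absolute constant $n_0$ such that the following hold for all $n\ge n_0$, all $L\ge1$ and all CX directions.*

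1. *The number of effective parameters is $\min\{w,4^n-1\}$.*
2. *If $\rho$ has orbit dimension $D>0$, the number on the input $V\rho V^\dagger$ is $\min\{w,D\}$ for almost every $V$.*
3. *Put $D=4^n-1$ in case 1. In either case, if $D\le w\le D+\frac12\sqrt D$, then any $D$ marked rotations generically have rank $D$.*

*Proof.* See Appendix A.4. ∎

Making every even qubit a control gives $\mu=0$. Until saturation, every two further layers then add $4(n-1)$ effective parameters for $n-1$ CX gates. This rate is optimal by [7].

Next consider the brick wall template of [8], with its layers in alternating order. It starts with RZ, RY, RZ on every qubit. It continues with the first $R=\lceil(4^n-3n-1)/4\rceil$ CZ gates of the alternating pattern, each followed by RY, RZ on both of its qubits. Delete $3n+4R-d\le3$ rotations after the last CZ, starting with the RZ gates. Exactly $d$ angles remain.

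**Corollary 3.1.** *For $n\ge n_0$, this circuit has a nonsingular Jacobian almost everywhere. Its image therefore contains an open set of unitaries, which is impossible with fewer angles or fewer CZ gates.*

*Proof.* See Appendix A.4. ∎

## 4 Evaluation

The following comparison is analytic and uses no numerical experiments. The last two rows hold for $n\ge n_0$ before saturation.

| Ansatz | Effective parameters | Gain per CX |
|---|---|---|
| As stated in [1] | $(4n-3)L$ | $4+\frac1{n-1}$ |
| All CX gates in one direction | $(3n-2)L+n+2-(n\bmod2)$ | $3+\frac1{n-1}$ |
| Even qubits as controls | $(4n-4)L+4-(n\bmod2)$ | $4$ |

**Effect of local combinations:** By Proposition 3.1, the count of [1] is too large for every $n\ge2$ and every choice of directions once $L\ge5$.

**Effect of CX direction:** Saturation first occurs at exactly
$$L^*=\left\lceil\frac{D-\mu-4+(n\bmod2)}{4n-4-\mu}\right\rceil .$$
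If all CX gates point the same way, reversing those in every second layer thus saves asymptotically a quarter of the gates needed to saturate.

## 5 Discussion

Three questions remain open.

**Small systems:** The lower bound requires $n\ge n_0$. We have not computed $n_0$, and the proof gives a large value.

**Prescribed inputs:** Part 2 of Theorem 3.1 concerns generic inputs. It does not determine the rank on $|0\rangle^{\otimes n}$, where additional local relations occur.

**Universality:** Corollary 3.1 yields an open set of unitaries. It does not prove the conjecture of [8] that every unitary is reached.

## 6 Conclusion

On sufficiently many qubits, local combinations and the dimension of the target space are the only sources of redundancy in the RX-RZ-CX ansatz. This determines its number of effective parameters at every depth and identifies the best CX directions.

## References

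[1] A. Wu, G. Li, Y. Wang, B. Feng, Y. Ding, Y. Xie. Towards efficient ansatz architecture for variational quantum algorithms. arXiv:2111.13730.

[2] A. Kandala et al. Hardware-efficient variational quantum eigensolver for small molecules and quantum magnets. *Nature* 549, 2017.

[3] L. Funcke et al. Dimensional expressivity analysis of parametric quantum circuits. arXiv:2011.03532.

[4] T. Haug, K. Bharti, M. S. Kim. Capacity and quantum geometry of parametrized quantum circuits. arXiv:2102.01659.

[5] M. Larocca et al. Theory of overparametrization in quantum neural networks. arXiv:2109.11676.

[6] M. Seksaria, A. Desu, A. Prabhakar. Data informed ansatz selection for variational quantum circuits. arXiv:2611.05079.

[7] V. Shende, I. Markov, S. Bullock. Minimal universal two-qubit controlled-NOT-based circuits. *Phys. Rev. A* 69, 062321, 2004.

[8] D. Wierichs, K. Kottmann, N. Killoran. Unitary synthesis with optimal brick wall circuits. arXiv:2511.16736.

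[9] A. Meiburg, J. Gomathi. Gradient descent reliably finds depth- and gate-optimal circuits for generic unitaries. arXiv:2601.03123.

[10] Z. Yang, R. Zhang, Y. Liu, Y. Xie. On the problem of three-qubit unitary synthesis with CNOT gates. arXiv:2612.49110.

[11] K. Kottmann et al. Parameter-optimal unitary synthesis with flag decompositions. arXiv:2603.20376.

[12] J. Haferkamp et al. Linear growth of quantum circuit complexity. arXiv:2106.05305.

[13] Z. Li. Short proofs of linear growth of quantum circuit complexity. arXiv:2205.05668.

[14] R. Brylinski, J.-L. Brylinski. A remark on the Brown-Susskind conjecture. arXiv:2609.23221.

[15] H. Iwakiri, K. Kanno. On universality of hardware-efficient ansatzes. arXiv:2511.03870.

[16] A. Blomenhofer, A. Casarotti. On defectivity of joins, reducible secants and Fröberg's conjecture. arXiv:2509.10443.

[17] F. Galuppi, A. Oneto. Secant non-defectivity via collisions of fat points. arXiv:2104.02522.

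[18] V. Rödl, A. Ruciński, E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.* 15, 2006.

[19] F. Brandão, A. Harrow, M. Horodecki. Local random quantum circuits are approximate polynomial-designs. arXiv:1208.0692.

[20] R. Rado. A theorem on independence relations. *Quart. J. Math.* 13, 1942.

[21] S. Aaronson, D. Gottesman. Improved simulation of stabilizer circuits. *Phys. Rev. A* 70, 052328, 2004.

## A Proofs of the Results in Section 3

### A.1 Proposition 3.1: Direction of the CX Gates

The CX gates cut each wire into segments. The vectors of single-qubit probes on one segment lie in a three-dimensional space. The spaces of consecutive segments share the vector of $Z$ at a control, or of $X$ at a target.

An interior qubit that is not mixed has $4L$ rotations.

On a mixed qubit, consider a segment running from a control to a target. Its space contains the vectors of its own two rotations, of the preceding RZ, and of the following RX. There are $L-1$ disjoint quadruples of this kind, so the qubit contributes at most $3L+1$.

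An end qubit meets $L$ gates, and $L$ consecutive segments span at most $2L+1$ dimensions. If its gates lie in even layers, all its rotations lie in $L$ segments. If they lie in odd layers, the bound is $2L+2$. Indeed, for a control only the first RX can fall outside the span of the last $L$ segments. For a target only the last RZ can fall outside the span of the first $L$.

The gates of qubit $0$ lie in odd layers, and those of qubit $n-1$ do so exactly when $n$ is even. The total is at most
$$4L(n-2-\mu)+\mu(3L+1)+4L+4-(n\bmod2)=w.\qquad∎$$

### A.2 Proposition 3.2: Effective Parameters of the Ladder Circuit

Throughout, $n$ is sufficiently large. Let $\mathcal G$ be the set of products of at most $n^4$ nearest-neighbor two-qubit gates. It is closed under inversion. It contains the Clifford group, because a Clifford unitary needs $O(n^2)$ one- and two-qubit gates [21], each of which can be routed with $O(n)$ swaps.

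**Lemma A.1.** *Let $T\subseteq\mathfrak g$ have codimension $r$, and let $P_1,\dots,P_s$ be distinct nonidentity Pauli strings.*

(a) *If $r\ge1$, some $g\in\mathcal G$ has $g^\dagger P_1g\notin T$.*

(b) *If $r>16s^2$, some $g\in\mathcal G$ makes all the $g^\dagger P_ig$ independent modulo $T$.*

*Proof.* Part (a) holds because the Clifford group is transitive on nonidentity Pauli strings.

For (b), let $\Pi$ be the orthogonal projection onto $T^\perp$. Put $A_i=g^\dagger P_ig$ and $G_{ij}=\langle A_i,\Pi A_j\rangle$. For Haar-random $g$, Schur orthogonality gives $\mathbb EG_{ij}=(r/d)\delta_{ij}$.

Write $\partial_Hf(g)=\frac{d}{dt}f(ge^{itH})|_{t=0}$. The Laplacian $-\sum_Q\partial_Q^2$, summed over nonidentity Pauli strings, has its smallest positive eigenvalue on the defining representation of $SU(2^n)$. That eigenvalue is $d$, since $\sum_QQ^2=dI$. Hence
$$\operatorname{Var}f\le d^{-1}\,\mathbb E\sum_Q(\partial_Qf)^2 .$$
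As $A_i$ is unitary, $\|[A_i,H]\|\le2\|H\|$ in the normalized Hilbert–Schmidt norm. Therefore $|\partial_HG_{ij}|\le2\|H\|(\|\Pi A_i\|+\|\Pi A_j\|)$, and $\operatorname{Var}G_{ij}\le16r/d^2$. Thus $\Phi=\sum_{ij}(G_{ij}-\frac rd\delta_{ij})^2$ satisfies
$$\mathbb E\Phi\le16s^2r/d^2\le(r^2-1)/d^2 .$$

Now let $g$ be a product of $\ell$ independent Haar two-qubit gates on uniformly random neighboring pairs. By [19, Theorem 5], the mean of $g^{\otimes4}\otimes\bar g^{\otimes4}$ is within $(1-c/n)^\ell$ of its Haar value in operator norm, for an absolute $c>0$. The function $\Phi$ is a linear combination of entries of this matrix, with coefficients of total absolute value $2^{O(n)}$. So some $\ell=O(n^2)$ gives $\mathbb E\Phi<(r/d)^2$. Some $g\in\mathcal G$ then has $\Phi<(r/d)^2$, and its Gram matrix $G$ is nonsingular. ∎

**Lemma A.2.** *There is a $\kappa$ with $n\le\kappa=O(n^5)$ such that $\kappa$ steps can implement any product of two elements of $\mathcal G$.*

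*Proof.* The ladder $C$ permutes basis states by a unipotent linear map of $\mathbb F_2^n$. Hence $C^\nu=I$ for $\nu=2^{\lceil\log_2n\rceil}<2n$. A block of $\nu$ steps can implement the identity, or any single RX or RZ placed in its first step. With one RZ on qubit $i+1$ in its last step, it implements
$$C\,\mathrm{RZ}_{i+1}(\phi)\,C^{-1}=e^{-i\phi Z_iZ_{i+1}/2}.$$
Every nearest-neighbor two-qubit gate is a product of a bounded number of these rotations. ∎

**Propagation.** Let *slice $k$* be the point just before the ladder of step $k$. Encode an unsigned Pauli string by bits $(x_i,z_i)$, with $X=(1,0)$, $Z=(0,1)$ and $Y=(1,1)$. Call it *odd* or *even* according to the parity of $\sum_ix_i$.

Suppose the parameters $\alpha_i,\beta_i$ of step $k$ are bits. A string on slice $k-1$ then propagates to the following *successor* on slice $k$, with arithmetic modulo 2 and $z_n=0$:
$$\bar x_i=x_0+\dots+x_i,\qquad z_i'=z_i+z_{i+1}+\alpha_i\bar x_i,\qquad x_i'=\bar x_i+\beta_iz_i'.\tag{1}$$
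Two probes have the same vector up to sign exactly when one propagates to the other.

**Tiles.** Define three types of step by their parameters on qubits $0,1,2$.

| Type | $\alpha_0\alpha_1\alpha_2$ | $\beta_0\beta_1\beta_2$ |
|---|---|---|
| $\mathsf S$ | 000 | 101 |
| $\mathsf E$ | 000 | 100 |
| $\mathsf H$ | 010 | 101 |

Put $q=2p\kappa+2$. A *core* consists of $q+9$ steps of types
$$\mathsf{E\,E\,S\,S\,S}\;\mathsf H^q\;\mathsf{S\,E\,E\,S}.$$
A *tile* consists of a *spacer* of $\kappa$ steps, a core, and another spacer of $\kappa$ steps. Parameters are *admissible* if they take the prescribed values on qubits $0,1,2$ in every core. All other parameters are free.

Let $u$ and $u'$ be the probes at the RZ on qubit 2 in the first and last step of a core. The *base probes* of a tile are all its probes except $u'$. Let $B$ be their number. We also place an *extra probe* $X_1Z_2$ on each of the $q$ slices of type $\mathsf H$. Set
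$$M=p\kappa+1,\qquad\Delta=16(MB)^2 .$$
The numbers $q,B,M,\Delta$ are bounded by a fixed polynomial in $n$.

**Lemma A.3.** *For admissible parameters, $u$ and $u'$ have the same vector up to sign. On each $\mathsf H$ slice of their core, both are represented by $\pm X_1Y_2$.*

*Proof.* Write strings on qubits $0,1,2$ as three-letter words. On its own slice, $u$ is $IIZ$. Label each arrow by the type of the new slice. Then (1) gives
$$IIZ\xrightarrow{\mathsf E}IZZ\xrightarrow{\mathsf S}YIY\xrightarrow{\mathsf S}ZYY\xrightarrow{\mathsf S}IXY\xrightarrow{\mathsf H^q}IXY\xrightarrow{\mathsf S}IYY\xrightarrow{\mathsf E}YXZ\xrightarrow{\mathsf E}ZZZ\xrightarrow{\mathsf S}IIY.\tag{2}$$
Each $\mathsf H$ step fixes $IXY$, and the final string represents $u'$. Every earlier string is even, so the ladder never spreads it beyond qubit 2. The free parameters therefore play no role. ∎

**Lemma A.4.** *In $M$ consecutive tiles, there are admissible parameters in $\{0,1\}$ for which the vectors of all base and extra probes are, up to sign, distinct Pauli strings.*

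*Proof.* Let $h=\lfloor n/2\rfloor$, and give all spacer steps type $\mathsf S$. Choose the remaining bits as follows, with all random choices independent and uniform.

- For $3\le i\le h$, put $\beta_{k,i}=1-\beta_{k,i-1}$ and choose $\alpha_{k,i}$ at random.
- For $i>h$, put $\alpha_{k,i}=1$ exactly when $i\equiv n-1\pmod2$, and choose $\beta_{k,i}$ at random.

Represent the probes of step $k$ on slice $k$. The probe $Y_i$ inside the ladder becomes $\tilde Y_i=Z_0\cdots Z_{i-1}Y_i$. The probes on one slice are then distinct members of
$$\mathcal P=\big(\{X_i,Y_i,Z_i:0\le i<n\}\setminus\{Z_0\}\big)\cup\{\tilde Y_i:1\le i\le n-2\}\cup\{X_1Z_2\}.$$
Here $Z_0$ is absent because $\beta_0=1$. Note that $|\mathcal P|\le4n$.

Start with any $P\in\mathcal P$ on any slice. We show that it meets no later base or extra probe during an initial stretch of deterministic length. We also show that, on each slice after this stretch, it equals any specified string with probability at most $2^{-n/5}$. A union bound over the polynomially many pairs of slices and strings then proves the lemma.

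*Case 1: $P$ is supported on qubits $0,\dots,h$.*

Consider first an odd string with this support. Its successor has $z_i'=\alpha_i$ and $x_i'=1+\beta_i\alpha_i$ for $i>h$. The successor therefore reveals the random bits $\beta_i$ at the qubits $i>h$ with $\alpha_i=1$, of which there are at least $n/5$. Later transitions are bijections that do not involve these bits. The probability bound thus holds on all later slices.

It remains to follow $P$ until it becomes odd. The only even possibilities are $P=Z_i$ with $1\le i\le h$. We have $\beta_{i-1}\ne\beta_i$ in the next step, unless $i=2$ and that step has type $\mathsf E$. Outside this exception, the successor is $Y_{i-1}Z_i$ or $Z_{i-1}Y_i$, which is odd. It is not in $\mathcal P$, since $\beta_0=1$ excludes $Z_0Y_1$.

The exception occurs four times per core. If $IIZ$ enters the first $\mathsf E$ of either pair, its path is
$$IIZ\to IZZ\to YIZ .$$
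If it enters the second $\mathsf E$ of the first pair, its path is (2). If it enters the last $\mathsf E$, which is followed by at least five $\mathsf S$ steps, its path is
$$IIZ\to IZZ\to YIY\to ZYY\to IXY\to IYY\to YXY .$$
Each path ends in an odd string. The only return to $\mathcal P$ is at $u'$, which is not a base probe.

*Case 2: $P$ acts on a qubit $i>h$.*

We use the following observation.

(∗) If a string is trivial on qubits $0,1,2$ and has some $z_j=1$, its successor is not in $\mathcal P$.

Indeed, the successor is trivial on qubits $0,1$, so it could lie in $\mathcal P$ only by having weight one. Just after the ladder, the sum of the $z$ bits equals the old $z_0=0$. A string of weight one at that point must therefore be some $X_j$. But the preimage of $X_j$ under the ladder has no nonzero $z$ bit. This proves (∗).

Say that a string has a *front at $j$* if $j$ is its leftmost nontrivial qubit and $z_j=1$. We check that $P$ acquires a front at $i$ without meeting a probe.

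- The strings $Y_i$ and $Z_i$ already have one.
- The successor of $X_{n-1}$ acts only on qubit $n-1$, as $(x,z)=(1+\beta_{n-1},1)$. It has a front. It differs from the two probes on that qubit, which are $(1,0)$ and $(\beta_{n-1},1)$.
- For $i\le n-2$, the successor of $X_i$ or $\tilde Y_i$ has support exactly $\{i,\dots,n-1\}$, so it is not in $\mathcal P$. It has $z'_j=\alpha_j$ for $j>i$, and in particular $z'_{n-1}=1$. If it has no front, its letter at $i$ is $X$. The next string then has $z''_i=\alpha_{i+1}+\alpha_i=1$ and a front at $i$. That string is outside $\mathcal P$ by (∗).

By (1), a front at $j+1$ becomes a front at $j$ on the next slice, with $x_j=\beta_j$. By (∗), no probe is met up to and including the slice on which the front reaches qubit 2.

At most two $\mathsf E$ steps occur during this passage. So for at least $n/5$ values $j\in[3,h]$, the front arrives at $j$ with $x_j=1$, on a deterministic slice $k(j)$. Condition on all bits except the corresponding $\alpha_{k(j)+1,j}$. For the transition out of slice $k(j)$, equation (1) gives
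$$\bar x_l=x'_l+\beta_lz'_l,\qquad\sum_l(z'_l+\alpha_l\bar x_l)=z_0=0,\qquad\bar x_j=1 .$$
The successor thus determines $\alpha_{k(j)+1,j}$, and hence also the preceding string. Working backwards, the string on any slice after the passage determines all the unconditioned bits. The probability bound follows. ∎

**Lemma A.5.** *If $mB\le D-\Delta$, the base probes of $m$ consecutive tiles are independent modulo $\mathfrak h_V$ for generic admissible parameters and generic $V$.*

*Proof.* Let $r(m)$ be their generic rank modulo $\mathfrak h_V$. Tiles $2,\dots,m+1$ have the same generic rank, because the product of the first tile can be absorbed into $V$. Submodularity of rank, applied to tiles $1,\dots,m$ and $2,\dots,m+1$, gives
$$r(m+1)+r(m-1)\le2r(m).$$
So the increments of $r$ are nonincreasing. Suppose $r(m)<mB$. Then all later increments are at most $B-1$, and
$$r(m+M)\le r(m)+M(B-1).\tag{3}$$

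Choose $V$ and the first $m$ tiles to attain $r(m)$. Together with $\mathfrak h_V$, their base probes span a space of codimension greater than $\Delta$. Set the next $M$ tiles as in Lemma A.4, except that their first spacer implements some $g\in\mathcal G$, as Lemma A.2 allows.

The $MB-p\kappa$ base probes after this spacer have vectors $\pm W^\dagger g^\dagger P_igW$. Here $W$ is the product of the first $m$ tiles, and the $P_i$ are distinct Pauli strings that do not depend on $g$. Lemma A.1(b) yields
$$r(m+M)\ge r(m)+MB-p\kappa=r(m)+M(B-1)+1,$$
contradicting (3). ∎

**Proof of Proposition 3.2.** Let $\Omega$ be the given set of probes. Since $p\le\sqrt D$, we may enlarge $K$ and $\Omega$ so that $|\Omega|=D$. Cover the $K$ steps by the smallest possible number $m$ of tiles. Then
$$D\le m(B+1)\le D+2\sqrt D .$$
Let $A$ be the set of tiles $j$ with $u_j,u'_j\in\Omega$. At most $2\sqrt D$ probes are missing from $\Omega$, so $|A|\ge m-2\sqrt D$. Since $m\ge D/(B+1)$ and $D\ge2^n$, for large $n$ we have
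$$|A|\ge2\Delta(B+2),\qquad mB\le D-\Delta .\tag{4}$$

Form $\Omega_0$ from $\Omega$ by deleting $u'_j$ for $j\in A$ and replacing every remaining $u'_j$ by $u_j$. It consists of $D-|A|$ base probes. Let $F_j$ be the set of extra probes of tile $j$.

*Claim.* For every $J\subseteq A$, the span of $\mathfrak h_V$, $\Omega_0$ and $\bigcup_{j\in J}F_j$ has codimension at most $|A|-|J|$, for generic admissible parameters and generic $V$.

It suffices to find one such point for each $J$. We give every tile in $J$ the product $I$. The other tiles then behave as $m-|J|$ consecutive tiles. By (4) and Lemma A.5, choose them and $V$ so that their base probes are independent modulo $\mathfrak h_V$. Let $B_j\le B$ be the number of probes of $\Omega_0$ in tile $j$. The span of $\mathfrak h_V$ and the probes of $\Omega_0$ outside $J$ has codimension $|A|+\sum_{j\in J}B_j$.

Now treat the tiles of $J$ one at a time. Give the core the bits of a core from Lemma A.4, and call its Clifford product $Q$. Let the two spacers implement $g$ and $(Qg)^{-1}$, where $g\in\mathcal G$. The choice of $g$ affects no vector in another tile.

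Add to the current span the probes of $\Omega_0\cup F_j$ that lie in this core. They include $F_j$, and their number is between $B_j-2p\kappa+q=B_j+2$ and $MB$. There are two possibilities.

- If the current codimension exceeds $\Delta$, Lemma A.1(b) lets us reduce it by at least $B_j+2$.
- Otherwise Lemma A.1(a) lets us reduce it by at least one, unless it is already zero.

Let $c$ be the final codimension. If $c=0$, the claim holds. If the second possibility never occurs, then $c\le|A|-2|J|$ and the claim holds. In the remaining case, the second possibility occurs at most $\Delta$ times, so
$$c\le\Delta\qquad\text{and}\qquad c\le|A|-2|J|+\Delta(B+2).$$
By (4), the first bound proves the claim when $|J|\le|A|/2$, and the second proves it when $|J|\ge|A|/2$.

*Selecting directions.* Fix a point at which the claim holds for every $J$. By the case $J=\emptyset$, the quotient $\mathfrak g/(\mathfrak h_V+\operatorname{span}\Omega_0)$ has dimension exactly $|A|$. In this quotient, each union $\bigcup_{j\in J}F_j$ has rank at least $|J|$.

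Rado's theorem [20] states that a finite family of sets of vectors has linearly independent representatives exactly when every $k$ of the sets span at least $k$ dimensions. Hence there are $f_j\in F_j$ such that $\Omega_0\cup\{f_j:j\in A\}$ is a basis modulo $\mathfrak h_V$.

*Releasing the coincidences.* For each $j\in A$, add $\varepsilon$ to the RX angle on qubit 2 in the step of $f_j$. For small $\varepsilon\ne0$, the set just found remains a basis by continuity. On the slice of $f_j$, the probe $u'_j$ is still represented by $\pm X_1Y_2$. By Lemma A.3, the probe $u_j$ is now represented there by
$$\pm(\cos\varepsilon\,X_1Y_2+\sin\varepsilon\,X_1Z_2).$$
So the vector of $f_j$ lies in the span of the vectors of $u_j$ and $u'_j$. Tiles outside $A$ remain admissible, so in them $u_j$ and $u'_j$ still agree up to sign.

The span of $\Omega$ therefore contains a basis modulo $\mathfrak h_V$. As $|\Omega|=D$, the set $\Omega$ is independent modulo $\mathfrak h_V$ at this point, and hence generically. ∎

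### A.3 Proposition 3.3: From Linear to Alternating Entanglement

**Axes.** Consider a single-qubit probe $P$, and let $\omega$ be the product of the earlier single-qubit gates on its wire. Call $\omega^\dagger P\omega$ its *axis*, regarded as a unit vector in $\mathbb R^3$. Since
$$\mathrm{CX}=I-\tfrac12(I-Z)\otimes(I-X),$$
we assign to a CX gate the axis of $Z$ on its control and the axis of $X$ on its target.

Moving all single-qubit gates to the end of the circuit turns a gate with axes $a,a'$ into $I-\frac12(I-a)\otimes(I-a')$. A probe with axis $e$ has vector $\Gamma^\dagger e\Gamma$, where $\Gamma$ is the product of the earlier transformed gates. Vectors therefore depend only on the axes and the gate positions, and not on the CX directions. A probe can be moved across a gate with the same axis on its wire without changing its vector.

On one wire of the ansatz, let $e_1,\dots,e_{4L}$ be the axes of the rotations. Let $e_{4L+1}$ be the axis of $X$ at the end of the wire. Every sequence of unit vectors with $e_1=X$ and $e_{l+1}\perp e_l$ occurs for suitable angles. The gate in layer $t$ has axis $e_{2t}$ on a control and $e_{2t+1}$ on a target. The condition $e_1=X$ can be dropped at the cost of one common conjugation by single-qubit gates.

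**The ladder circuit as a brickwork.** Assign $\mathrm{CX}_{i,i+1}$ of step $k$ to layer $t=2(k-n)+i+1$. This preserves the order of gates on each wire. Layers $1,\dots,2L$ have the gate positions of the ansatz. Discarding the transformed gates with $t\le0$ conjugates all later vectors by one unitary.

On each wire, number the gates so that gate 1 is the first with $t\ge1$, and let $a_j$ be the axis of gate $j$. Each $a_j$ is the axis of a probe, namely $X$ before a target or $Z$ after a control.

Between gates $j$ and $j+1$ there is one further probe, whose axis $m_j$ is perpendicular to both $a_j$ and $a_{j+1}$. On an interior wire it is an optional $Y$ probe, and there we also have $a_j\perp a_{j+1}$. On an end wire it is the remaining rotation probe. We name all these probes by their axes.

**Proof of Proposition 3.3.** On interior wires of the ansatz, choose the axes in layer $t$ as follows.

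| Role of the qubit | $(e_{2t-1},e_{2t})$ |
|---|---|
| always a control | $(m_{t-1},a_t)$ |
| always a target | $(a_{t-1},m_{t-1})$ |
| mixed, control in layer $t$ | $(a_{t-1},a_t)$ |
| mixed, target in layer $t$ | $(a_t,m_{t-1})$, but $(a_0,m_0)$ if $t=1$ |

On an end wire, the segment after gate $j\ge0$ contains four rotations, except for a possible first and last segment with two. Choose their axes as follows.

| Role of the qubit | Four rotations | Two rotations |
|---|---|---|
| control | $(m_j,a_j,m_j,a_{j+1})$ | $(m_j,a_{j+1})$ |
| target | $(a_j,m_j,a_{j+1},m_j)$ | $(a_j,m_j)$ |

If a wire ends with a target, let $e_{4L+1}$ be the axis $a_j$ of that gate. In all cases consecutive axes are perpendicular, and gate $j$ receives the axis $a_j$. So each rotation has the vector of the probe after which it is named.

The tables use $4L$ distinct probes on an interior wire that is not mixed, and $3L+1$ on a mixed wire. On an end wire they use $2L+2$ if its gates lie in odd layers, and $2L+1$ otherwise. The total is $w$, as in Appendix A.1. Mark one rotation for each of these probes.

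A mixed wire uses only every second $m_j$, hence only one of its two optional probes. So $p=4n-4-\mu$. All the probes used lie in the first $L+n+2$ steps. ∎

### A.4 Theorem 3.1 and Corollary 3.1: Exact Efficiency

**Proof of Theorem 3.1.** Take $\mathfrak h=0$ in part 1, and take the commutant of $\rho$ in part 2. In both cases $D\ge2^n$. Proposition 3.1 gives the upper bound $\min\{w,D\}$.

Suppose $w\le D+\frac12\sqrt D$. For large $n$,
$$p(L+n+2)\le w+4n(n+2)\le D+\sqrt D .$$
By Propositions 3.2 and 3.3, any $\min\{w,D\}$ marked rotations are independent modulo $\mathfrak h_V$ at some $(\theta,V)$, the common conjugation being absorbed into $V$. They are then independent at almost every $(\theta,V)$. With Fubini's theorem, this proves part 3, and also parts 1 and 2 in this range.

Increasing $L$ by one increases $w$ by $p\le\frac12\sqrt D$. The range therefore includes the first $L$ with $w\ge D$. Appending layers does not change the vectors of earlier rotations, so the rank remains $D$ for all larger $L$. ∎

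**Proof of Corollary 3.1.** Since $\mathrm{CZ}=I-\frac12(I-Z)\otimes(I-Z)$, the description by axes applies. Each gate has the axis of the preceding RZ, and consecutive rotation axes can be any perpendicular unit vectors.

Select all optional probes, so that $p=4n-4$. Give the rotations on each wire the axes $a_0,m_0,a_1,m_1,a_2,\dots$ in order. Up to a common conjugation, their vectors are those of $d$ distinct probes in the first $K=\lceil R/(n-1)\rceil+n+2$ steps. Here
$$pK=d+O(n^2)\le d+\sqrt d .$$
Proposition 3.2 with $\mathfrak h=0$ shows that the Jacobian is nonsingular somewhere, and hence almost everywhere. The inverse function theorem gives the open set. Fewer than $d$ angles cannot cover an open set, and fewer than $R$ CZ gates support at most $3n+4(R-1)<d$ parameters [7]. ∎
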